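# Updating Credal Sets: Conditioning or Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Grove and Halpern characterized conditioning on sets of probability measures by seven postulates. One of them says that a set is updated measure by measure, and another limits how a single measure may be updated. We ask what remains when both are dropped and the sets are *credal sets*, that is, closed and convex. For rules that give an answer whenever the evidence is possible, only three cases remain. The rule is regular extension, or it is natural extension, or it *collapses*: there is a constant $c$ such that, after evidence of lower probability $\ell$, every event that is still possible has upper probability at least $1-c\ell$. The linear rate is best possible. It follows that the weak continuity postulate that Grove and Halpern conjectured to be sufficient does force conditioning on credal sets, even without the measure-by-measure postulate. For arbitrary sets, we show that a rule which keeps single measures single is conditioning up to closed convex hull, provided the evidence has positive lower probability.

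## 1 INTRODUCTION

An agent whose uncertainty is described by a set of probability measures is usually advised to update by conditioning each member of the set. Grove and Halpern [1998] asked whether van Fraassen's [1987] symmetry argument supports this advice, and found that they needed much more than his two postulates. Their first four postulates, P1–P4, are structural. The evidence is believed, the description of the worlds does not matter, two observations have the same effect as their conjunction, and evidence that was already certain changes nothing.

The next two are of a different kind. P5 says that each measure is updated with no regard to the others. P6 says that the update of a single measure is either a single measure or is bounded by a multiple of the conditional probability. These come close to assuming the conclusion. In particular, P5 forbids at the outset any use of the evidence to compare measures.

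The proof of Grove and Halpern makes no use of convexity. Yet the sets used in decision theory and statistics are normally convex [Levi 1980; Walley 1991], and closed convex sets are exactly those determined by their upper and lower expectations. This suggests a question. *If an update rule must turn closed convex sets into closed convex sets, what do the structural postulates allow by themselves?*

We show that they allow conditioning, in its two standard versions, and otherwise only rules that lose almost all prior information when the evidence is improbable. We assume no continuity, no monotonicity, and no relation between the update of a set and the updates of its members. The following example indicates why convexity matters.

**Example 1.1:** An agent has a convex set $X$ of measures. She adds to her description of the world a label, 1 or 2, about which she knows nothing. On Monday she learns "if the label is 1, then $B$". On Tuesday she learns "if the label is 2, then $B$". Altogether she has learned $B$, so after dropping the label she must have $\mathit{Upd}(X,B)$.

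On Monday evening we expect her set to contain updated measures with label 1 and untouched measures with label 2. By convexity it then contains their mixtures. In a mixture, Tuesday's update can distort the already updated part a second time, and the result must still lie in $\mathit{Upd}(X,B)$. Thus any departure from conditioning is amplified. Much of our work goes into justifying this reasoning without P5. ∎

The closest earlier result is the theorem of Grove and Halpern, and our symmetrization lemma extends an argument that they and van Fraassen used. Three other lines of research are relevant.

- Pires [2002] and Ghirardato, Maccheroni, and Marinacci [2008] characterize conditioning of closed convex sets by axioms that link preferences before and after the observation. We assume no such link.

- Several rules discard measures that predicted the evidence badly and condition the rest [Gilboa and Schmeidler 1993; Cheng 2021; Kovach 2022]. Kovach shows that, among likelihood-threshold rules, only the rule that discards nothing is sure to be order independent. We assume no functional form, and allow outputs that are not conditional probabilities of any prior in the set.

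- Cripps [2018] and Chambers, Masatlioglu, and Raymond [2023] characterize non-Bayesian transformations of a single measure by commutation properties. Their outputs are single measures, so the effect in Example 1.1 does not arise.

Section 2 defines credal update functions, and Section 3 gives the postulates. Section 4 states the results and proves them, with the supporting arguments deferred to the appendix. Section 5 discusses what remains open.

## 2 UPDATE FUNCTIONS

A *space* is a set $W$ with an algebra of events. Measures are finitely additive probability measures. We give them the topology of convergence on each event, which is compact. A *credal set* is a closed convex set of measures. For nonempty $X$, we write $\underline X(A)$ and $\overline X(A)$ for the infimum and supremum of $\mu(A)$ over $\mu\in X$. An event is *$X$-null* if every member of $X$ gives it probability 0.

A *credal update function* assigns to each space, credal set $X$, and event $B$ a credal set $\mathit{Upd}(X,B)$ on that space, which is empty if $B$ is $X$-null. We abbreviate $\mathit{Upd}(\{\mu\},B)$ to $\mathit{Upd}(\mu,B)$. Put

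$$
\begin{aligned}
\mathit{Cond}(X,B)&=\{\mu(\cdot|B):\mu\in X,\ \mu(B)>0\},\\
\mathit{Vac}(X,B)&=\{\nu:\nu(B)=1,\text{ and }\nu(N)=0\text{ for all $X$-null }N\}.
\end{aligned}
$$

The first set is convex when $X$ is. The second, the *vacuous* set, records only which events are still possible. Here are three credal update functions.

- $\mathit{Upd}_{reg}(X,B)$ is the closure of $\mathit{Cond}(X,B)$. The closure adds nothing if $\underline X(B)>0$.

- $\mathit{Upd}_{nat}(X,B)$ is $\mathit{Cond}(X,B)$ if $\underline X(B)>0$, and $\mathit{Vac}(X,B)$ otherwise.

  Apart from the treatment of null events, these two are the *regular extension* and the *natural extension* of Walley [1991].

- $\mathit{Upd}_{im}(X,B)$ consists of those $\nu\in\mathit{Vac}(X,B)$ for which some $\mu\in X$ satisfies $\nu(A)\ge\mu(A)$ for all events $A\subseteq B$.

  This rule moves the probability outside $B$ into $B$ in every way that respects null events. It is a set-valued form of general imaging [Gärdenfors 1982].

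## 3 THE POSTULATES

We write $f_*$ for the map on measures induced by $f$. The four structural postulates of Grove and Halpern are as follows.

P1. Every $\nu\in\mathit{Upd}(X,B)$ has $\nu(B)=1$.

P2. $\mathit{Upd}(f_*X,B)=f_*\mathit{Upd}(X,f^{-1}(B))$ for every measurable surjection $f$.

P3. $\mathit{Upd}(\mathit{Upd}(X,B),C)=\mathit{Upd}(X,B\cap C)$.

P4. $\mathit{Upd}(X,B)=X$ if every member of $X$ gives $B$ probability 1.

We also require an answer whenever the evidence is possible.

P0. $\mathit{Upd}(X,B)\ne\emptyset$ unless $B$ is $X$-null.

P0 takes the place of their P7, which asks for a nonempty answer in one nontrivial case. In their setting, P1–P5 and P7 imply P0 by their Proposition 4.5.

Our main theorem assumes only P0–P4. For comparison, we recall their postulate P5 and two of their versions of P6.

P5. $\mathit{Upd}(X,B)=\bigcup_{\mu\in X}\mathit{Upd}(\mu,B)$.

P6′. $\mathit{Upd}(\mu,B)$ has at most one member.

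P6\*. For all $\mu$, $B$, and $\epsilon>0$, there is a $\delta>0$ such that $\mu(A|B)<\delta$ implies $\nu(A)<\epsilon$ for all $\nu\in\mathit{Upd}(\mu,B)$.

They proved that P1–P5, P6′, and P7 force conditioning on arbitrary sets, and conjectured that P6\* could replace P6′.

Finally, we name a weak consequence of P4 and P5, which we call *retention*. It says that a measure that predicted the evidence with certainty is kept. Maximum-likelihood updating satisfies it, for example.

R. If $\mu\in X$ and $\mu(B)=1$, then $\mu\in\mathit{Upd}(X,B)$.

**Proposition 3.1:** *$\mathit{Upd}_{reg}$, $\mathit{Upd}_{nat}$, and $\mathit{Upd}_{im}$ satisfy P0–P4 and R.*

**Proof:** See the appendix. ∎

## 4 THE MAIN THEOREM

Say that $\mathit{Upd}$ *collapses* if there is a constant $c$ such that, for every space, credal set $X$, and events $A\subseteq B$ with $A$ not $X$-null,

$$\max_{\nu\in\mathit{Upd}(X,B)}\nu(A)\ \ge\ 1-c\,\underline X(B). \tag{1}$$

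The bound does not depend on how improbable $A$ is.

**Theorem 4.1:** *If a credal update function satisfies P0–P4, then exactly one of the following holds: it is $\mathit{Upd}_{reg}$, it is $\mathit{Upd}_{nat}$, or it collapses.*

The third case occurs, and the order of the bound cannot be improved. For $\mathit{Upd}_{im}(\mu,B)$, the left side of (1) is exactly $1-\mu(B)+\mu(A)$.

**Corollary 4.2:** *Among the credal update functions that satisfy P0–P4:*

*(a) only $\mathit{Upd}_{reg}$ and $\mathit{Upd}_{nat}$ satisfy* P6\*, *and the same is true of P6′;*

*(b) only $\mathit{Upd}_{reg}$ has $\mathit{Upd}(X,B)\neq\mathit{Vac}(X,B)$ for some $X$ and $B$ with $\underline X(B)=0$.*

The next result addresses whether evidence can be used to discard measures.

**Theorem 4.3:** *Let $\mathit{Upd}$ be a credal update function satisfying P0–P4. If R holds, then $\mathit{Upd}(X,B)$ is increasing in $X$ and always contains $\mathit{Upd}_{reg}(X,B)$. If R fails, there is a $v>0$ such that $\mathit{Upd}(X,B)=\mathit{Vac}(X,B)$ whenever $\underline X(B)<v$.*

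The same methods show how little P5 contributes, once P6′ is granted, in the original setting of arbitrary sets.

**Theorem 4.4:** *Let $\mathit{Upd}$ be an update function on arbitrary sets of measures that satisfies P0–P4 and P6′. If $\underline X(B)>0$, then*

$$\mathit{Cond}(X,B)\ \subseteq\ \operatorname{cl}\mathit{Upd}(X,B)\ \subseteq\ \operatorname{cl}\operatorname{conv}\mathit{Cond}(X,B).$$

Theorem 4.4 is proved at the end of the appendix. Until then, $U$ denotes a credal update function satisfying P0–P4.

It suffices to work with finite spaces in which every subset is an event. Indeed, a measure lies in a closed set if and only if its image lies in the image of the set for every finite measurable partition refining $\{B,W-B\}$. By P2, all our assertions, and R, therefore pass from finite spaces to arbitrary ones.

A *situation* is a pair $\sigma=(X,B)$ with $X$ a nonempty credal set. Its *likelihood interval* is $L(\sigma)=[\underline X(B),\overline X(B)]$, and it is *certain* if $L(\sigma)=\{1\}$.

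The *sum* $X\oplus X'$ is the convex hull of $X$ and $X'$ on the disjoint union of their spaces. We put $(X,B)\oplus(X',B')=(X\oplus X',B\sqcup B')$, and regard a measure on a summand as a measure on the sum. If the two spaces are copies of $W$, identifying them *folds* $X\oplus X'$ onto $\operatorname{conv}(X\cup X')$. In this case $B^{(i)}$ denotes the whole space with the $i$th copy of $W-B$ removed. These are the two observations in Example 1.1.

We begin with three lemmas, which are proved in the appendix.

**Lemma 4.5:** *(a) Changing $B$ by an $X$-null event does not change $U(X,B)$.*

*(b) An event $A$ is $U(X,B)$-null if and only if $A\cap B$ is $X$-null.*

*(c) P2 holds for all maps between finite spaces.*

**Lemma 4.6:** *Let $K$ be a Markov kernel from $W$ to $W'$ that carries $B$ into $B'$ and $W-B$ into $W'-B'$. Then $K\,U(X,B)\subseteq U(KX,B')$.*

One case is used often. Suppose that $(\{\mu\},B)$ is a summand of $\sigma$ and $\mu(B)>0$. The kernel that redraws the points of this copy of $B$ according to $\mu(\cdot|B)$, and fixes all other points, leaves $\sigma$ unchanged. Hence, in any member of $U(\sigma)$, we may replace the part on that summand by the multiple of $\mu(\cdot|B)$ with the same mass. We call this *resampling*. In particular, $\mu(\cdot|B)\in U(\mu,B)$.

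**Lemma 4.7:** *If $L(\sigma')\subseteq L(\sigma)$, then $U(\sigma)\subseteq U(\sigma\oplus\sigma')$. Consequently, if $X\subseteq Y$ and $L(X,B)=L(Y,B)$, then $U(X,B)\subseteq U(Y,B)$.*

The next proposition is our main substitute for P5. It says that adding measures that predict the evidence perfectly never displaces the others.

**Proposition 4.8:** *If $\sigma'$ is certain, then $U(\sigma)\subseteq U(\sigma\oplus\sigma')$.*

**Proof:** Let $\sigma=(X,B)$, where we may assume that $B$ is not null. By Lemma 4.5 we may merge the space of $\sigma'$ to a point $e$, so that $\sigma'=(\{\delta_e\},\{e\})$. Let $u$ be the least value of $\nu(e)$ for $\nu\in U(\sigma\oplus\sigma')$, attained at $\nu_+$. We first show that $u=0$.

Put
$$Z_0=X\oplus X,\quad Z=Z_0\oplus\{\delta_e\},\quad Y_0=U(Z_0,B^{(1)}),\quad Y=U(Z,B^{(1)}).$$
Regard $\nu_+$ as a measure on the first copy of $W$ together with $e$. Lemma 4.7 gives $Y_0\subseteq Y$ and $\nu_+\in Y$, since in each case we add a certain summand to a situation whose interval already contains 1.

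Let $K$ replace $e$ by a draw from a fixed member of the second copy of $X$, and fix all other points. Then $KZ=Z_0$, so $KY\subseteq Y_0$ by Lemma 4.6. Also, $K$ does not increase the probability of $B^{(2)}$. Hence $Y_0$ and $Y$ give $B^{(2)}$ the same lower probability $\kappa$. Since $\nu_+(B^{(2)})=1$, both $Y$ and its subset $\operatorname{conv}(Y_0\cup\{\nu_+\})$ have interval $[\kappa,1]$ for $B^{(2)}$.

By Lemma 4.5(b), some member of the update of $(Y_0,B^{(2)})\oplus(\{\nu_+\},B^{(2)})$ has mass $\phi>0$ on the first summand, and none of that mass is at $e$. Resample the second summand, fold, and apply Lemma 4.7. We obtain a member of $U(Y,B^{(2)})$ that gives $e$ probability $(1-\phi)u$. But by P3 and P2, identifying the two copies of $W$ carries $U(Y,B^{(2)})$ onto $U(\sigma\oplus\sigma')$. So $(1-\phi)u\ge u$, and $u=0$.

Now $\nu_+=K\nu_+\in Y_0$, so $L(Y_0,B^{(2)})=[\kappa,1]$ as well. Lemma 4.7 gives $U(Y_0,B^{(2)})\subseteq U(Y,B^{(2)})$. Identifying the copies of $W$ turns this into the required inclusion. ∎

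**Lemma 4.9:** *If R holds, then $U(X,B)$ is increasing in $X$, contains $\mathit{Upd}_{reg}(X,B)$, and satisfies*

$$U\big(\operatorname{conv}(X\cup U(X,B)),\,B\big)=U(X,B). \tag{2}$$

**Proof:** Let $X\subseteq Y$. By Proposition 4.8, $U(X\oplus Y,B^{(1)})$ contains $U(X,B)$ on the first copy. These measures give $B^{(2)}$ probability 1, so by R they survive the update by $B^{(2)}$. By P3 and folding, they lie in $U(Y,B)$. Applying this to singleton subsets of $X$ shows that $U(X,B)$ contains $\mathit{Cond}(X,B)$, and hence its closure.

For (2), note that $U(X\oplus X,B^{(1)})\supseteq U(X,B)\oplus X$ by Proposition 4.8, R, and convexity. Update both sides by $B^{(2)}$ and fold, using monotonicity and Lemma 4.5(a). This shows that the right side of (2) contains the left. The other inclusion is monotonicity. ∎

We measure the departure from conditioning on a three-point space $\{a,b,z\}$ with evidence $\{a,b\}$. For $\ell,p\in[0,1]$, let
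$$\mu_{\ell,p}=(\ell p,\ \ell(1-p),\ 1-\ell),$$
and let $I_{\ell,p}$ be the segment from $\mu_{\ell,p}$ to $\mu_{1,p}$. Define
$$h_\ell(p)=\max\{\nu(a):\nu\in U(I_{\ell,p},\{a,b\})\}.$$
For $\mathit{Upd}_{reg}$, each $h_\ell$ is the identity. In general $h_\ell(0)=0$ by Lemma 4.5(b), and $h_\ell(p)\ge p$ by Lemma 4.6, applied to the kernel that redraws $a$ and $b$ from $(p,1-p)$. Kernels that move a fraction of $a$ to $b$, or of $b$ to $a$, show that for $0<p<1$,

$$h_\ell(x)\ge \frac{h_\ell(p)}{p}\,x\quad(x\le p),\qquad 1-h_\ell(x)\le\frac{1-h_\ell(p)}{1-p}\,(1-x)\quad(x\ge p). \tag{3}$$

The next three results are proved in the appendix. None of them assumes R.

**Lemma 4.10:** *If $h_\ell$ is the identity, then $U(X,B)\subseteq\mathit{Upd}_{reg}(X,B)$ whenever $\underline X(B)=\ell$.*

**Proposition 4.11:** *If $h_0$ is the identity, then so is every $h_\ell$. Otherwise, $U(X,B)=\mathit{Vac}(X,B)$ whenever $\underline X(B)=0$.*

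**Proposition 4.12:** *If R fails, there is a $v>0$ such that $U(X,B)=\mathit{Vac}(X,B)$ whenever $\underline X(B)<v$.*

Lemma 4.9 and Proposition 4.12 prove Theorem 4.3. We can now carry out the amplification described in Example 1.1.

**Proposition 4.13:** *If R holds and $h_m(q)>q$ for some $m>0$ and some $q$, then $U$ collapses.*

**Proof:** We have $0<q<1$, and $m<1$ by P4. Put
$$\alpha=\frac{h_m(q)}{q}>1,\qquad \beta=\frac{1-h_m(q)}{1-q}<1,\qquad \ell_1=m(1-1/\alpha).$$
Take $0<\ell<\ell_1$ and $p>0$, and let $t=h_\ell(p)\geq p$. With $s=(m-\ell)/(1-\ell)$, the mixture $s\mu_{1,t}+(1-s)\mu_{\ell,p}$ gives $\{a,b\}$ probability $m$. It is therefore $\mu_{m,x}$ for some $x\in[p,t]$, and
$$x\ \ge\ st/m\ \ge\ (1-\ell/m)\,t.$$
Both endpoints of $I_{m,x}$ lie in the convex hull of $I_{\ell,p}$ and its update. By Lemma 4.9, $t\ge h_m(x)$.

If $x\le q$, then (3) gives $t\ge\alpha(1-\ell/m)t>t$, which is impossible. So $x>q$, and (3) gives
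$$1-t\ \le\ \beta(1-x)\ \le\ \beta(1-t+\ell/m).$$
Let $c=\max\{\beta/(m(1-\beta)),\ 1/\ell_1\}$. Then $h_\ell(p)\ge1-c\ell$ for all $\ell,p>0$, the bound being trivial for $\ell\ge\ell_1$.

Since $\mu_{1,p}\in U(\mu_{\ell,p},\{a,b\})$, Lemma 4.9 shows that $\mu_{\ell,p}$ has the same update as $I_{\ell,p}$. By P2 and monotonicity, the left side of (1) is thus at least $1-c\mu(B)$ for every $\mu\in X$ with $\mu(A)>0$. By convexity, such measures are dense in $X$. This proves (1). ∎

**Proof of Theorem 4.1:** If R fails, then $U$ collapses with $c=1/v$, by Proposition 4.12. So suppose that R holds and $U$ does not collapse. By Proposition 4.13, $h_\ell$ is the identity for all $\ell>0$. By Lemmas 4.9 and 4.10, $U$ agrees with $\mathit{Upd}_{reg}$ when $\underline X(B)>0$.

If $h_0$ is the identity, the same lemmas give $U=\mathit{Upd}_{reg}$. If not, Proposition 4.11 gives $U=\mathit{Upd}_{nat}$. These two rules are distinct, and neither collapses, because both condition single measures. ∎

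**Proof of Corollary 4.2:** Let $U$ collapse with constant $c\geq 1$. Take Lebesgue measure $\mu$ on $[0,1]$ and $B=[0,1/(3c)]$. Then $U(\mu,B)$ gives every subinterval of $B$ of positive length upper probability at least $2/3$. This violates both P6\* and P6′, proving (a).

When $\underline X(B)=0$, (1) and Lemma 4.5(b) show that a collapsing rule returns $\mathit{Vac}(X,B)$. So does $\mathit{Upd}_{nat}$, whereas $\mathit{Upd}_{reg}(I_{0,1/2},\{a,b\})$ is a singleton. This proves (b). ∎

## 5 DISCUSSION

For credal sets, a symmetry argument for conditioning needs less than the results for arbitrary sets suggest. An agent who accepts P0–P4 need not be told to treat her measures separately. She need only believe that improbable evidence does not always erase nearly everything she knew. Even a single non-vacuous answer to evidence of lower probability 0 commits her to regular extension everywhere.

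The results also limit what can be learned by comparing measures. By Theorem 4.1, a credal update function that satisfies P0–P4 and always returns a subset of $\mathit{Upd}_{reg}(X,B)$ must return all of it. So no representation-independent way of selecting among priors can repair the order dependence of maximum-likelihood updating.

We have not classified the collapsing rules. Nor do we know whether R follows from P0–P4, although Theorem 4.3 shows that a counterexample would be wholly vacuous below some positive likelihood. Finally, Corollary 4.2 is the credal counterpart of the conjecture of Grove and Halpern. Its proof uses convexity, and we make no claim about P6\* for arbitrary sets.

## A APPENDIX: PROOFS

**Proof of Proposition 3.1:** P0, P1, P4, and R are immediate.

For P2, induced maps commute with conditioning and, by compactness, with closure. They commute with $\mathit{Vac}$ as well, since the image of $\mathit{Vac}(X,B)$ on a finite partition refining $\{B,W-B\}$ is the simplex on the non-null cells in $B$. This also covers $\mathit{Upd}_{im}$, whose members are the measures $\mu(\cdot\cap B)+(1-\mu(B))\rho$ with $\mu\in X$ and $\rho\in\mathit{Vac}(X,B)$.

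P3 holds for $\mathit{Upd}_{reg}$ because conditioning on $C$ is continuous where $C$ has positive probability. For $\mathit{Upd}_{nat}$, note that $\underline X(B\cap C)>0$ exactly when $\underline X(B)>0$ and $\mathit{Cond}(X,B)$ gives $C$ positive lower probability. In that case both sides of P3 are $\mathit{Cond}(X,B\cap C)$. Otherwise both are $\mathit{Vac}(X,B\cap C)$.

For $\mathit{Upd}_{im}$, the left side of P3 is contained in the right by transitivity of $\ge$. Conversely, let $\nu\in\mathit{Upd}_{im}(X,B\cap C)$ dominate $\mu\in X$ on $B\cap C$. Put $\theta=(1-\mu(B))/(1-\mu(B\cap C))$, reading $0/0$ as 0. Then
$$\mu(\cdot\cap B)+\theta\,\big(\nu-\mu(\cdot\cap B\cap C)\big)$$
belongs to $\mathit{Upd}_{im}(X,B)$, and $\nu$ dominates it on $C$. ∎

**Proof of Lemma 4.5:** (a) If $N$ is null, P4 and P3 give $U(X,B)=U(X,B-N)$.

(b) By P0, $A$ is $U(X,B)$-null exactly when $U(U(X,B),A)=U(X,A\cap B)$ is empty, that is, when $A\cap B$ is $X$-null.

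(c) It suffices to treat an inclusion $W\subseteq W'$, with $X$ carried by $W$ and $B'\subseteq W'$. Let $r:W'\to W$ fix $W$. By (a), we may replace $B'$ by $r^{-1}(B'\cap W)$. By (b), $r_*$ fixes each member of the update. Now apply P2 to $r$. ∎

**Proof of Lemma 4.6:** For each $w$, divide the circle $\mathbb R/\mathbb Z$ into half-open arcs of lengths $K(w,w')$, and let $k(w,\theta)$ be the point $w'$ whose arc contains $\theta$. Fix $n$. Let $T$ be a finite partition of the circle into arcs on which all the functions $k(w,\cdot+j/n)$, $0\le j<n$, are constant. Let $\lambda$ be length on $T$. We obtain maps $k_j:W\times T\to W'$, each of which carries $X\otimes\lambda=\{\mu\otimes\lambda:\mu\in X\}$ onto $KX$ and pulls $B'$ back to $B\times T$.

By P2, any $\nu\in U(X,B)$ is the marginal of some $\tilde\nu\in U(X\otimes\lambda,B\times T)$. Each $(k_j)_*\tilde\nu$ lies in $U(KX,B')$, and so does their average. An arc of length $x$ contains between $nx-1$ and $nx+1$ of any $n$ equally spaced points. Hence this average is within $1/n$ of $K\nu$ at each point of $W'$. Let $n\to\infty$. ∎

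**Proof of Lemma 4.7:** Write $\sigma=(X,B)$ and $\sigma'=(X',B')$, on $W$ and $W'$. Let $\Gamma$ be the credal set of measures on
$$(B\times B')\cup\big((W-B)\times(W'-B')\big)$$
whose marginals lie in $X$ and $X'$. Since $L(\sigma')\subseteq L(\sigma)$, every member of $X'$ occurs as a second marginal. Let $\tau$ be the sum of $\sigma$ and $n$ copies of $(\Gamma,B\times B')$.

Taking the first projection on every copy maps $\tau$ onto $\sigma$. So any $\nu\in U(\sigma)$ lifts to some $\tilde\nu\in U(\tau)$. One of the copies has $\tilde\nu$-mass at most $1/n$. Use the second projection on that copy instead. The resulting map carries $\tau$ onto $\sigma\oplus\sigma'$, and carries $\tilde\nu$ to within $1/n$ of $\nu$. By closedness, $\nu\in U(\sigma\oplus\sigma')$.

The second assertion follows by folding $X\oplus Y$. ∎

**Proof of Lemma 4.10:** We may assume that $B$ is not null. Add a member of $\mathit{Cond}(X,B)$ to $X$ and take the convex hull. This leaves $\mathit{Upd}_{reg}(X,B)$ unchanged and, by Proposition 4.8, does not shrink $U(X,B)$. So we may assume that $L(X,B)=[\ell,1]$.

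Let $\varphi:B\to[0,1]$ have upper expectation $p$ under $\mathit{Upd}_{reg}(X,B)$. By separation, it suffices to show that its upper expectation under $U(X,B)$ is at most $p$. Let $K$ send $w\in B$ to $a$ with probability $\varphi(w)$ and to $b$ otherwise, and send $W-B$ to $z$. Then $KX$ is contained in $H=\operatorname{conv}(I_{\ell,p}\cup I_{\ell,0})$ and has the same likelihood interval. By Lemmas 4.6 and 4.7, it suffices to show that $\nu(a)\le p$ for $\nu\in U(H,\{a,b\})$.

Lift $\nu$ to the update of $I_{\ell,p}\oplus I_{\ell,0}$. In the second summand, move a fraction $p$ of $b$ to $a$, and then fold. This carries the set onto $I_{\ell,p}$ and does not decrease the total mass at $a$. Hence $\nu(a)\le h_\ell(p)=p$. ∎

For the next two proofs we need a test for R. Let $\varepsilon_\ell$ be the situation consisting of one measure on two points, with the evidence being a point of probability $\ell$. Let $v(\ell)$ be the least mass that a member of $U(\varepsilon_\ell\oplus\varepsilon_1)$ puts on the first summand.

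**Lemma A.1:** *If $v(\ell)=0$, then R holds for all $(X,B)$ with $\underline X(B)=\ell$. In particular, R holds when $\underline X(B)=0$.*

**Proof:** Let $\mu,\mu'\in X$ satisfy $\mu(B)=1$ and $\mu'(B)=\ell$. The situation $(\{\mu'\},B)\oplus(\{\mu\},B)$ maps onto $\varepsilon_\ell\oplus\varepsilon_1$. So its update has a member carried by the second summand, and by resampling it contains $\mu$. Fold and apply Lemma 4.7. Finally, $v(0)=0$ by Lemma 4.5(b). ∎

**Proof of Proposition 4.11:** Let $\mathbf 0=(\{\delta_o\},\emptyset)$, where $o$ is a new point. For a nonempty credal set $X$ on $W$, define
$$N(X)=U((X,W)\oplus\mathbf 0),$$
regarded as a set on $W$. Then $N$ is increasing by Lemma 4.7, and $N(X)\supseteq X$ by Lemma A.1. Also, $h_0(p)$ is the upper probability of $a$ under $N(\{\mu_{1,p}\})$. By P3,

$$U((X,B)\oplus\mathbf 0)=U(N(X),B). \tag{4}$$

Suppose that $h_0$ is the identity. Lemma 4.10 gives $N(X)=X$ for all $X$. Apply (4) to $I_{\ell,p}$ and merge $o$ with $z$. We find that $I_{0,p}$ and $I_{\ell,p}$ have the same update, so $h_\ell=h_0$.

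Suppose instead that $h_0$ is not the identity. By (3), $h_0(x)>x$ for all $x\in(0,1)$. We claim that $N(N(X))\subseteq N(X)$. Update $X\oplus\{\delta_{o_1}\}\oplus\{\delta_{o_2}\}$ by excluding $o_1$. The result contains $N(X)\oplus\{\delta_{o_2}\}$, by Lemmas 4.7 and A.1. Now exclude $o_2$. By Lemma 4.7 the result contains $N(N(X))$, and by P3 and P2 it equals $N(X)$. This proves the claim.

It follows that $h_0(h_0(x))\le h_0(x)$, and so $h_0(x)=1$ for all $x>0$. By P2 and monotonicity of $N$, the set $N(X)$ contains the point mass at every non-null point. Thus $N(X)=\mathit{Vac}(X,W)$.

Now let $\underline X(B)=0$. When the points outside $B$ are merged, $(X,B)$ and $(X,B)\oplus\mathbf 0$ have the same image. So the left side of (4) is $U(X,B)$. The right side is $\mathit{Vac}(X,B)$, by Lemmas A.1 and 4.5(b). ∎

**Proof of Proposition 4.12:** By Lemma A.1, $v=v(\ell)>0$ for some $\ell>0$. Let $Z$ be the credal set of $\varepsilon_\ell\oplus\varepsilon_\ell$, let $A$ be the evidence point of its first summand, and put $Y=U(Z,B^{(1)})$. Then $\underline Y(A)=v$ by P2, and $\overline Y(A)=1$ by Proposition 4.8.

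By Lemma 4.7, the set $U(Y,B^{(2)})=U(Z,B^{(1)}\cap B^{(2)})$ contains a measure that gives $A$ probability 0. No member of $\mathit{Upd}_{reg}(Y,B^{(2)})$ does so. By Lemma 4.10, we are therefore in the second case of Proposition 4.11. With P3 and Lemma 4.5(b), this gives the following principle, for any credal set $X'$:

(†) If $C\subseteq C'$ and some member of $U(X',C')$ gives $C$ probability 0, then $U(X',C)=\mathit{Vac}(X',C)$.

Let $0<p<1$, and let $\lambda=(p,1-p)$ on $T=\{a,b\}$. By P2, some member of $U(Y\otimes\lambda,B^{(2)}\times T)$ gives $A\times T$ probability 0. By (†), $U(Y\otimes\lambda,A\times T)$ is vacuous. Merging the points outside $A\times T$ turns $Y\otimes\lambda$ into $I_{v,p}$. Hence $h_v(p)=1$.

Finally, take any $(X,B)$ with $r=\underline X(B)<v$. The case $r=0$ is already covered, so assume that $r>0$. By P2 we may assume that $W-B$ is one point. Choose $\mu\in X$ with $\mu(B)=r$, and put $p=1-r/v$. Define $\mu_1$ and $\mu_2$ on $B\sqcup\{y,z\}$ to agree with $\mu$ on $B$, with
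$$\mu_1(y)=v-r,\quad \mu_1(z)=1-v,\qquad \mu_2(y)=p,\quad \mu_2(z)=r/v-r.$$
Let $X'=\{\mu_1\}\oplus\{\mu_2\}\oplus X$. Let $C'$ exclude only the first copy of $z$, and let $C$ be the union of the three copies of $B$.

The sum of the first two summands, with evidence $C'$, maps onto $(I_{v,p},\{a,b\})$: send both copies of $y$ to $a$, the first copy of $z$ to $z$, and everything else to $b$. Since $h_v(p)=1$, its update contains a measure carried by the copies of $y$. By Lemma 4.7, so does $U(X',C')$. By (†), $U(X',C)$ is vacuous. Folding onto $W$ gives $U(X,B)=\mathit{Vac}(X,B)$. ∎

**Proof of Theorem 4.4:** Now $U$ acts on arbitrary sets. As before, P2 reduces the claim to finite spaces. Lemma 4.5 holds with the same proof. Lemma 4.6, and hence resampling, holds with the closed convex hull of the update on the right side. With P6′, this gives $U(\mu,B)=\{\mu(\cdot|B)\}$ when $\mu(B)>0$.

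Since sets need not be convex, P2 allows us to split points in proportions that depend on $\mu\in X$, and to lift any member of the update to the finer space. Put $s=\underline X(B)>0$.

*Step 1. If $E_1,E_2\subseteq B$ are disjoint and equiprobable under every $\mu\in X$, then they are equiprobable under every $\nu\in Y=U(X,B)$.*

Suppose that $\nu(E_1)>\nu(E_2)$. Split both events into the same large number of equal parts, and pass to a pair of parts for which the inequality persists. We may thus assume that $\mu(E_1\cup E_2)\le s$ for all $\mu\in X$. Merge each $E_i$ to a point. Split the rest of $B$ to obtain disjoint events $F,F'$ with $\mu(F)=\mu(F')=s/2-\mu(E_1)$, and put $C=E_1\cup E_2\cup F\cup F'$.

Every $\mu\in X$ has $\mu(C)=s$ and $\mu(E_i\cup F)=s/2$. By P2 and the singleton case, every $\rho\in U(X,C)$ has $\rho(E_i\cup F)=1/2$. Thus $\rho(E_1)=\rho(E_2)$ throughout $U(X,C)=U(Y,C)$.

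Consider the union of $\{\nu\}$ and $Y$, placed on disjoint copies of the space, with evidence $C\sqcup C$. By Lemma 4.5(b) and resampling, the closed convex hull of its update contains a measure whose first part is a positive multiple of $\nu(\cdot|C)$. The transposition of $E_1$ and $E_2$ fixes $X$, and hence preserves $Y$. We can therefore fold the union onto $Y$ in two ways, with and without this transposition on the second copy. The average of the two images lies in $\operatorname{cl}\operatorname{conv}U(Y,C)$ and gives $E_1$ more probability than $E_2$. This is a contradiction.

*Step 2. $U(X,B)\subseteq\operatorname{cl}\operatorname{conv}\mathit{Cond}(X,B)$.*

If not, separation and the kernel used for Lemma 4.10 reduce us to a set on $\{a,b,z\}$ and a rational $p>0$ such that all priors have $\mu(a\mid\{a,b\})\le p$, but some updated measure has $\nu(a)>p$. Split $a$ and $b$ so as to partition the evidence into $n$ events, equiprobable under every prior, of which $pn$ cover $a$. Step 1 gives $\nu(a)\le p$, a contradiction.

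*Step 3. $\mu(\cdot|B)\in\operatorname{cl}U(X,B)$ for each $\mu\in X$.*

Let $Z$ be the union of $\{\mu\}$ and $X$ on disjoint copies $W_1,W_2$ of the space. Split points to obtain an event $C\subseteq B\sqcup B$ with probability $s$ under every member of $Z$.

Then $U(Z,C)$ gives $W_2$ lower probability 0. To see this, map $(Z,C)$ onto the disjoint union of two copies of $\varepsilon_s$. That union is also the image of a union of $n\ge2$ copies, with any one copy sent to the second and all others to the first. Every member of the update of the $n$ copies gives some copy mass at most $1/n$.

Put $Y=U(Z,B\sqcup B)$. By Step 2, each $\nu\in Y$ is a multiple of $\mu(\cdot|B)$ on $W_1$, and satisfies $\nu(C\cap W_i)\ge s\,\nu(W_i)$ for $i=1,2$. In particular $\underline Y(C)\ge s$, so Step 2 also applies to $U(Y,C)=U(Z,C)$. Hence $\inf_{\nu\in Y}\nu(W_2|C)=0$, and therefore $\underline Y(W_2)=0$. So $\mu(\cdot|B)\in\operatorname{cl}Y$, and folding completes the proof. ∎
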